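\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator*{\argmin}{argmin}
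\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Optimisation via integration with finitely many samples:\\ Gibbs limits, global convergence and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the long-run behaviour of the Monte Carlo version of gradient-free optimisation via integration on a periodic domain. At iteration $n$ this algorithm draws $N_n$ Gaussian points with variance $\gamma_n\downarrow0$, and moves to their average weighted by $e^{-\lambda_nl}$. We show that its own sampling error turns it into an annealing algorithm with inverse temperature $2(N_n-1)\lambda_n$. Suppose first that $\lambda_n=1$ and that $l$ is H\"older with exponent $\alpha>1/3$. Then a fixed sample size $N\ge2$ leads to the limit law proportional to $e^{-2(N-1)l}$, and a slowly growing sample size leads to the global minimum. The exponent $1/3$ is critical. Rougher objectives are minimised globally, for a suitable choice of $\lambda_n$, once $N_n$ exceeds $\gamma_n^{-(1-3\alpha)/4}$ by a small power. This includes all bounded measurable objectives, for which the threshold is $\gamma_n^{-1/4}$ in every dimension. The threshold is sharp: below it, for a generic $\alpha$-H\"older objective on the circle, every probability measure is an accumulation point of the laws of the iterates.
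\end{abstract}

\noindent\textbf{Keywords:} Gradient-free optimisation, Importance sampling, Simulated annealing, Discontinuous objectives

\medskip
\noindent Appendix~\ref{sec:notation} lists the notation.

\section{Introduction}

\subsection{Motivation}

Let $l\colon\R^d\to\R$ be a bounded Borel function that we can evaluate but not differentiate. We assume that $l$ is $\Z^d$-periodic, and regard all laws as probability measures on $\T^d=\R^d/\Z^d$. A problem posed on a cube takes this form after reflection in the faces and a change of scale. We measure regularity by an exponent $\alpha\in[0,1]$ such that
\begin{equation}\label{eq:holder}
|l(x)-l(x')|\le C_l|x-x'|^\alpha,\qquad x\neq x'.
\end{equation}
For $\alpha=0$ this is no restriction, and $l$ may be discontinuous.

\citet{ACFG24} study an algorithm which tilts $\mathcal N(\theta_n,\gamma_n\mathbf I_d)$ by $e^{-l}$, takes the mean of the result as $\theta_{n+1}$, and lets $\gamma_n\downarrow0$. They identify it with gradient descent on smoothed versions of $l$, and prove that the smoothed gradients vanish along a subsequence. The tilted mean is rarely computable, so it has to be estimated. This gives Algorithm~\ref{alg:main}. With $N_n\equiv N$ and $\lambda_n\equiv1$ it is their Monte Carlo variant; the scale $\lambda_n$ is a deterministic form of the rescaling in their Section~5.1.

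\begin{algorithm}[h]
\caption{Optimisation via integration with finitely many samples}\label{alg:main}
\begin{algorithmic}
\Require objective $l$, starting point $\theta_1$, variances $(\gamma_n)$, sample sizes $(N_n)$, scales $(\lambda_n)$.
\For{$n=1,2,\dots$}
\State draw $X_n^1,\dots,X_n^{N_n}$ independently from $\mathcal N(\theta_n,\gamma_n\mathbf I_d)$
\State $w_n^i\gets\exp\{-\lambda_nl(X_n^i)\}$
\State $\theta_{n+1}\gets\sum_iw_n^iX_n^i\big/\sum_iw_n^i$
\EndFor
\end{algorithmic}
\end{algorithm}

The convergence of Algorithm~\ref{alg:main} is left open in \citet[Section~6.1]{ACFG24} and again in \citet[Section~4]{ACFG25}. Both papers suggest treating it as a perturbation of the exact recursion, which would transfer a stationarity guarantee. We show that the sampling error gives much more than that. It can carry the iterates to the \emph{global} minimum of an arbitrary bounded objective, and we find the exact polynomial growth rate of $N_n$ that this mechanism requires.

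\subsection{Connection with simulated annealing}

If $l$ is smooth, a first-order expansion of the weights suggests that
\[
\theta_{n+1}\approx\theta_n-\gamma_n\lambda_n(1-1/N_n)\nabla l(\theta_n)+\sqrt{\gamma_n/N_n}\;\xi_n ,
\]
with $\xi_n$ standard Gaussian. This is a Langevin step at inverse temperature
\[
b_n\coloneqq2(N_n-1)\lambda_n .
\]
We shall see that at third order the force $b_n\nabla l$ is multiplied by $1-(2-1/N_n)\lambda_n^2\gamma_n|\nabla l|^2$. Under \eqref{eq:holder}, the slopes of $l$ at scale $\sqrt{\gamma_n}$ can be as large as $\gamma_n^{(\alpha-1)/2}$. Rapidly oscillating slopes average to zero, but their cubes need not. Up to powers of $b_n$, one should therefore expect a spurious force of size $N_n^{-2}\gamma_n^{(3\alpha-1)/2}$. Our two theorems show that this quantity decides between success and failure.

\begin{definition}
A schedule $(\gamma_n,N_n,\lambda_n)$ is \emph{admissible} with exponents $(\beta,\nu)$ if
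\begin{enumerate}
\item $\gamma_n=\gamma_1n^{-\beta}$, where $\gamma_1>0$ and $\beta\in(0,1)$;
\item $N_n=\lceil\hat N_n\rceil\ge2$, where $\hat N_n$ is non-decreasing, $\hat N_n/n$ is eventually non-increasing, and $\log\hat N_n/\log n\to\nu\in[0,1-\beta)$;
\item $b_n$ is positive and non-decreasing, and $\sup_n(b_{2n}-b_n)<\infty$.
\end{enumerate}
\end{definition}

The bound $\nu<1-\beta$ makes the total diffusion time $\sum\gamma_n/N_n$ infinite. The third condition gives $b_n=O(\log n)$, the usual range for annealing. Write $G_s$ for convolution with $\mathcal N(0,s\mathbf I_d)$, and $\bar X_n=N_n^{-1}\sum_iX_n^i$ for the unweighted mean of the sample.

\begin{thm}\label{thm:main}
Let $l$ satisfy \eqref{eq:holder} with $\alpha\in[0,1]$, and consider an admissible schedule such that
\[
\zeta\coloneqq4\nu-(1-3\alpha)\beta>0,\qquad \osc(l)\,\limsup_n\frac{b_n}{\log n}<\min\{\zeta,\,1-\beta-\nu\}.
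\]
Let $\mu_n$ be the probability density proportional to $\exp(-b_nG_{\gamma_n}l)$. Then, for every starting point,
\begin{equation}\label{eq:TV}
\|\Law(\bar X_n)-\mu_n\|_{\mathrm{TV}}\to0 .
\end{equation}
Moreover:
\begin{enumerate}
\item if $b_n\to b<\infty$, then $\theta_n$ converges in law to the density proportional to $e^{-bl}$;
\item if $b_n\to\infty$, then $\E\,l(X_n^1)\to\essinf l$. If in addition $l$ is strongly lower semi-continuous, then $\essinf l=\min l$ and $\operatorname{dist}(\theta_n,\argmin l)\to0$ in probability.
\end{enumerate}
\end{thm}

When $b_n=o(\log n)$ the condition involving $\osc(l)$ is automatic. No uniqueness of the minimiser and no local shape of $l$ is assumed.

\begin{example}[No rescaling]
Take $\lambda_n\equiv1$, any $\beta\in(0,1)$ and any $\alpha>1/3$. With a fixed sample size $N\ge2$ the iterates do not settle at a minimum, although $\gamma_n\to0$: their limit law is proportional to $e^{-2(N-1)l}$. With $N_n=\lceil2+\sqrt{\log n}\,\rceil$ they converge in probability to the set of global minimisers.
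\end{example}

\begin{example}[No regularity]
Take $\beta=1/2$, $N_n=\lceil1+n^{1/7}\rceil$, and $\lambda_n$ such that $b_n=\sqrt{\log(n+1)}$. This single schedule gives $\E\,l(X_n^1)\to\essinf l$ for every bounded Borel $l$ in every dimension. It applies, for instance, to the empirical AUC risk of \citet{ACFG24} restricted to a cube.
\end{example}

\subsection{Below the threshold}

The condition $\zeta>0$ says that $N_n$ exceeds $\gamma_n^{-(1-3\alpha)/4}$ by a power of $n$. When $\zeta<0$, the law of the iterates need bear no relation to the values of $l$. Let $\mathcal C^\alpha$ be the closure of $C^\infty(\T)$ in the $\alpha$-H\"older norm; thus $\mathcal C^0$ is the space of continuous functions on the circle.

\begin{thm}\label{thm:sharp}
Let $d=1$ and $\alpha\in[0,1/3)$. Fix a starting point and an admissible schedule with $4\nu<(1-3\alpha)\beta$. For all $l$ in a dense $G_\delta$ subset of $\mathcal C^\alpha$, every probability measure on $\T$ is the weak limit of a subsequence of $\{\Law(\theta_n)\}$.
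\end{thm}

For such an $l$, a subsequence of the iterates converges in probability to a global \emph{maximiser}. The failure occurs in every dimension, because for an objective depending only on $x_1$ the first coordinate of $\theta_n$ follows the one-dimensional algorithm. Taking $\nu=0$ shows that $1/3$ is the critical H\"older exponent for fixed or logarithmic sample sizes.

\subsection{Links to other optimisation schemes}

Algorithm~\ref{alg:main} is also the basic update of model predictive path integral control \citep{Williams18} and of consensus hopping. \citet{Fornasier26} and \citet{FiedlerBorghi26} obtain global or semi-global convergence from the Laplace principle, at fixed variance and large $\lambda$. The finite-sample results of the latter require a unique, well separated minimiser. Their explicit sample size, derived under local strong convexity, contains a factor $\exp\{r^2/(2\gamma)\}$, where $r$ bounds the initial distance to the minimiser. \citet{Yi26} decrease the variance and the temperature together, and assume local strong convexity and a concentration condition around the minimiser. In these works the Monte Carlo error is a nuisance to be bounded. Here it is what moves the iterates between wells. For Borel objectives, \citet{ACFG25} and \citet{MZ26} prove stationarity results with exact or unbiased smoothed gradients, which excludes the self-normalised estimate used here.

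Annealing by deliberately injected noise is classical \citep{HKS89,GelfandMitter91}. Langevin algorithms with smoothed or zeroth-order gradients are studied by \citet{Zhang17}, \citet{Nakakita23} and \citet{Naldi26}, among others. The idea that a finite population acts as a temperature comes from population genetics, where stationary laws proportional to fitness raised to a power close to $2N$ are well known \citep{Lande76,SellaHirsh05}. To our knowledge, the limit law of Algorithm~\ref{alg:main} had not been established, and the threshold in Theorems~\ref{thm:main} and~\ref{thm:sharp} is new.

Several ideas in the proofs are borrowed. Differentiating a divergence along an interpolation of one step follows \citet{VempalaWibisono19} and \citet{Chen22}. Correcting an invariant density order by order is in the spirit of \citet{TalayTubaro90}. The spurious force is related to transport by state-dependent noise \citep{Buttiker87}. The exponent $1/3$ arises for the same reason as in Onsager's conjecture for the Euler equations, namely a flux that is cubic in the increments \citep{CET94,Isett18}. Combining fast oscillations with Baire's theorem is also familiar from that subject \citep{DLS09}.

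\subsection{Organisation of the paper}

Section~\ref{sec:tracking} shows that the algorithm follows any slowly varying family of almost invariant densities. Section~\ref{sec:flux} constructs such densities, by expanding the probability flux of one iteration to third order, uniformly in the sample size. Theorems~\ref{thm:main} and~\ref{thm:sharp} are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:discussion} describes what remains open.

\section{Results on almost invariant densities}\label{sec:tracking}

\subsection{Overview}

Put $\sigma_n=\sqrt{\gamma_n}$ and $t_n=\gamma_n/(2N_n)$, and write $X_n^i=\bar X_n+\sigma_nY_i$. The vector $Y=(Y_i)$ is a standard Gaussian sample from which the sample mean has been subtracted, so it is independent of $\bar X_n$. Let $Q_n$ be the Markov operator, acting on measures, of the random map
\[
x\longmapsto x+\sigma_n\,\frac{\sum_ie^{-\lambda_nl(x+\sigma_nY_i)}\,Y_i}{\sum_ie^{-\lambda_nl(x+\sigma_nY_i)}} .
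\]
This map sends $\bar X_n$ to $\theta_{n+1}$. Hence $\eta_n\coloneqq\Law(\bar X_n)$ satisfies
\[
\eta_{n+1}=G_{2t_{n+1}}Q_n\eta_n .
\]
We work with the operator $K_n=G_{t_n}Q_nG_{t_n}$, which produces smooth densities however rough $l$ is. For an admissible schedule $t_n$ decreases, and $t_{n+1}/t_n\to1$. Indeed, either $N_n$ is eventually constant, or $N_n\to\infty$ and $N_{n+1}-N_n\le1+N_n/n$ for large $n$.

\subsection{Heat flow with a moving reference}

For probability densities let $\chi(\eta|\rho)=(\int(\eta-\rho)^2/\rho)^{1/2}$. Applying the same Markov operator to both arguments does not increase $\chi$. The triangle inequality gives
\begin{equation}\label{eq:change}
\chi(\eta|\rho')\le\|\rho/\rho'\|_\infty^{1/2}\chi(\eta|\rho)+\chi(\rho|\rho').
\end{equation}

\begin{lemma}\label{lem:heat}
Let $(\rho_s)_{0\le s\le T}$ be smooth positive probability densities on $\T^d$ with $\partial_s\rho_s=\frac12\Delta\rho_s+\dv(\rho_sv_s)$. Assume that $|v_s|\le\bar v$, that $\max\rho_s\le\Lambda\min\rho_s$, and that $\chi_*\coloneqq\sqrt{8\Lambda}\,\bar v\le1$. Then for every smooth probability density $\eta$,
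\[
\big(\chi(G_T\eta|\rho_T)-\chi_*\big)_+\le e^{-T/(8\Lambda)}\big(\chi(\eta|\rho_0)-\chi_*\big)_+ .
\]
\end{lemma}

\begin{proof}
Let $f=G_s\eta/\rho_s$, $\chi=\chi(G_s\eta|\rho_s)$ and $I=\int|\nabla f|^2\rho_s$. The Poincar\'e inequality for Lebesgue measure gives $\chi^2\le\Lambda I$. Integrating by parts,
\[
\partial_s\chi^2=-I+2\int f\,\nabla f\cdot v_s\,\rho_s\le-\tfrac12I+2\bar v^2(1+\chi^2)\le-\frac{\chi^2-\chi_*^2}{4\Lambda}.
\]
Thus $\partial_s\chi\le-(\chi-\chi_*)/(8\Lambda)$ whenever $\chi>\chi_*$.
\end{proof}

\subsection{Tracking along a window of iterations}

\begin{prop}\label{prop:track}
Fix an admissible schedule, let $n\to\infty$ along a subsequence, and let $n/2\le n_0<n$. Suppose that for $n_0\le m\le n$ there are smooth positive probability densities $r_m$ such that
\begin{enumerate}[label=(\alph*)]
\item $r_m/2\le K_mr_m\le2r_m$, and $K_mr_m-r_m=t_m\dv(r_mv_m)$ with $|v_m|\le\bar v$;
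\item $\max r_m\le\Lambda\min r_m$, where $\Lambda\bar v^2\to0$ and $(n-n_0)t_n/(\Lambda\log n)\to\infty$;
\item $\sum_m\|\log(r_{m+1}/r_m)\|_\infty=O(1)$ and $\sum_m\chi(r_m|r_{m+1})\to0$;
\item $t_{n_0}\max_m\|\Delta r_m/r_m\|_\infty\to0$.
\end{enumerate}
Here $n_0$, $r_m$, $\bar v$, $\Lambda$ and the objective itself may depend on $n$. Then $\|\eta_n-r_n\|_{\mathrm{TV}}\to0$.
\end{prop}

\begin{proof}
Let $\chi_m=\chi(\eta_m|G_{t_m}r_m)$. Fix $m$ and put $T=2t_{m+1}-t_m$, which lies in $[t_m/2,t_m]$ for large $n$. Then $\eta_{m+1}=G_T\eta$ with $\eta=G_{t_m}Q_m\eta_m$, and $\chi(\eta|K_mr_m)\le\chi_m$. Consider
\[
\rho_s=G_s\big[(1-s/T)K_mr_m+(s/T)r_m\big],\qquad
\partial_s\rho_s=\tfrac12\Delta\rho_s-\frac{t_m}T\dv G_s(r_mv_m).
\]
By (a), Lemma~\ref{lem:heat} applies with $4\bar v$ and $4\Lambda$. With $\chi_*=4\sqrt{32\Lambda}\,\bar v\to0$, it gives
\[
\big(\chi(\eta_{m+1}|G_Tr_m)-\chi_*\big)_+\le e^{-t_m/(64\Lambda)}(\chi_m-\chi_*)_+ .
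\]
We use \eqref{eq:change} twice, to pass from $G_Tr_m$ to $G_Tr_{m+1}$ and then to $G_{t_{m+1}}r_{m+1}$. The first change is controlled by (c). The second is controlled by (d), because $|\partial_s\log G_sr|\le\frac12\|\Delta r/r\|_\infty$ and the differences $t_{m+1}-T=t_m-t_{m+1}$ sum to at most $t_{n_0}$. We obtain
\[
(\chi_{m+1}-\chi_*)_+\le e^{a_m-t_m/(64\Lambda)}(\chi_m-\chi_*)_++(e^{a_m}-1)\chi_*+a_m',
\]
where $a_m,a'_m\ge0$, $\sum a_m=O(1)$ and $\sum a_m'\to0$. Therefore $\chi_n\le Ce^{-(n-n_0)t_n/(64\Lambda)}\chi_{n_0}+o(1)$. The density $\eta_{n_0}$ is bounded by $Ct_{n_0}^{-d/2}$, and $\Lambda\le n$ by (b), so $\chi_{n_0}$ is at most a power of $n$. Thus $\chi_n\to0$ by (b). Finally, $G_{t_n}r_n/r_n\to1$ uniformly by (d).
\end{proof}

\section{The flux of one iteration}\label{sec:flux}

\subsection{Scaling and conventions}

In this section we drop the index $n$ and measure lengths in units of $\sigma$, so that functions have period $1/\sigma$. Put
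\[
g(y)=b\,l(\sigma y),\qquad\tau=\frac1{2N},\qquad\delta=\sqrt\tau,\qquad\kappa=1-\frac1N .
\]
In these units $K=G_\tau QG_\tau$, and $Q$ moves $x$ to $x+\tau P$, where
\begin{equation}\label{eq:P}
P=P(x,Y)=2N\,\frac{\sum_ie^{-z_i}Y_i}{\sum_ie^{-z_i}},\qquad
z_i=\frac{g(x+Y_i)-N^{-1}\sum_jg(x+Y_j)}{2(N-1)} .
\end{equation}

All parameters may depend on $\sigma\to0$. We write $a=\Ot(a')$ if $|a|\le C_\iota\sigma^{-\iota}a'$ for every $\iota>0$, uniformly in the space variables. Throughout the section we assume that $\|g\|_\infty\le C\log(1/\sigma)$, and that there are numbers $\omega>0$, $h\in(0,1]$ and vectors $p_0(y)=\Ot(\omega)$ such that
\begin{equation}\label{eq:hyp}
\begin{gathered}
g(y+u)-g(y)-p_0(y)\cdot u=\Ot\big(\omega h(1+|u|)^2\big),\qquad y,u\in\R^d,\\
\tau,\omega\ge\sigma^C,\qquad\omega=\Ot(h),\qquad\delta\omega\le\sigma^c,
\end{gathered}
\end{equation}
for some constants $c,C>0$. Thus $\omega$ is the size of the increments of $g$, and $h$ measures how far $g$ is from being locally affine. Theorem~\ref{thm:main} only needs $h=1$ and $p_0=0$. Small $h$ is needed for Theorem~\ref{thm:sharp}.

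Let $\xi,\xi'$ be standard Gaussian vectors, independent of each other and of $Y$, and let $\Xi=1+|\xi|+|\xi'|+\max_i|Y_i|$. For random quantities, $\Ot$ allows an extra fixed power of $\Xi$, and is asserted on the event $\{\Xi\le\sigma^{-c'}\}$, where $c'>0$ is fixed and small. Since $N\le\sigma^{-C}$, for every $\iota>0$ the event $\{\Xi>\sigma^{-\iota}\}$ contributes less than any power of $\sigma$ to the expectation of a quantity bounded by a power of $\Xi/\sigma$. We call such contributions \emph{negligible}; by \eqref{eq:hyp}, every error term below absorbs them. In particular, powers of $\Xi$ may be ignored when taking expectations of error terms.

Finally, let
\[
A=\int_0^1G_{2\tau s}\dd s,\qquad\text{so that}\qquad G_{2\tau}-\mathrm{Id}=\tau\Delta A .
\]
At frequency $\vartheta$, the symbol of $A^{-1}$ is $z/(1-e^{-z})$ with $z=\tau|\vartheta|^2$. The symbols of $A^{-1}$ and of $(A^{-1}-\mathrm{Id})/\tau$ are therefore smooth, and all their derivatives grow at most polynomially, uniformly in $N$.

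\subsection{Linear and quadratic terms}

\begin{definition}
A \emph{kernel} is a Schwartz function which may depend on $N$, but not on $g$ or $\sigma$, and each of whose seminorms is bounded uniformly in $N$. A \emph{linear term} is an expression $\int k(u)g(y+u)\dd u$, where $k$ is a kernel with $\int k=0$. A \emph{quadratic term} is an expression
\[
B_k(y)=\iint k(u,u')\big(g(y+u)-g(y+u')\big)^2\dd u\dd u',
\]
where $k$ is a kernel on $\R^{2d}$. We use the same names for vectors and matrices of such expressions.
\end{definition}

\begin{lemma}\label{lem:terms}\leavevmode
\begin{enumerate}
\item Both classes are stable under differentiation, under $G_\tau$ and $A^{-1}$, and under $\sigma\partial_\sigma$ taken with $l$, $b$, $N$ and $\sigma y$ fixed. A product of two linear terms is a quadratic term.
\item Linear terms are $\Ot(\omega)$ and their derivatives of positive order are $\Ot(\omega h)$. Quadratic terms are $\Ot(\omega^2)$ and their derivatives of positive order are $\Ot(\omega^2h)$.
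\item Let $B$ be an $\R^d$-valued quadratic term such that, for every $g$, replacing $g$ by $g(-\,\cdot)$ turns $B(y)$ into $-B(-y)$. Then $B=\dv S$ for a matrix-valued quadratic term $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Each operation can be moved onto the kernel. It acts there boundedly on the Schwartz space, and preserves the condition $\int k=0$. For $\sigma\partial_\sigma$ the action is $k(u)\mapsto-\dv(uk(u))$, on $\R^d$ or on $\R^{2d}$. The product of the linear terms with kernels $k,k'$ is $-\frac12B_{k\otimes k'}$.

2. The bounds on the terms follow from \eqref{eq:hyp}. If $g$ is affine, both kinds of term are constant in $y$. Their derivatives are thus terms which vanish on affine functions, and comparing $g$ with its affine approximation at $y$ gains a factor $h$.

3. We may symmetrise $k$ in $(u,u')$ and, by assumption, replace it with its odd part. In the variables $a=(u+u')/2$ and $a'=(u-u')/2$ it is then even in $a'$ and odd in $a$. So its Fourier transform in $a$ satisfies $\hat k(0,a')=0$. With a smooth cut-off $\varphi$ equal to one near the origin,
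\[
\hat k(\vartheta,a')=\sum_j\vartheta_j\Big[\varphi(\vartheta)\int_0^1\partial_j\hat k(s\vartheta,a')\dd s+(1-\varphi(\vartheta))\frac{\vartheta_j\hat k(\vartheta,a')}{|\vartheta|^2}\Big].
\]
Hence $k=\sum_j\partial_{a_j}k_j$ for kernels $k_j$, and $B_k=-\sum_j\partial_jB_{k_j}$.
\end{proof}

Our first approximation to the invariant density is $e^{-U_1}$, where
\[
U_1=A^{-1}G_{1-\tau}\,g,\qquad p=\nabla U_1,\qquad H=\nabla^2U_1 .
\]
Comparison of the symbols shows that $p$, $(U_1-G_1g)/\tau$ and $(U_1-G_\kappa g)/\tau$ are linear terms. For affine $g$ the vector $p$ is the slope. Hence $p=p_0+\Ot(\omega h)$, and we may take $p_0=p$ in \eqref{eq:hyp}.

\subsection{The displacement produced by the weights}

Expand \eqref{eq:P} in $z_i=\Ot(\tau\omega)$. Since $\sum z_i=0$ and $\sum Y_i=0$, we get $P=P_1+P_2+P_3+\Ot(\tau^3\omega^4)$, where
\[
P_1=-\frac1{N-1}\sum_ig(x+Y_i)Y_i,\qquad P_2=\sum_iz_i^2Y_i,\qquad P_3=\sum_i\Big(\frac{z_i}N\sum_jz_j^2-\frac{z_i^3}3\Big)Y_i .
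\]
Fix $y$, and let $P_j^0$ be the value of $P_j$ when $g$ is replaced by an affine function of slope $p=p(y)$. It does not depend on $x$. At $x=y+\delta\xi$, \eqref{eq:hyp} gives
\begin{equation}\label{eq:Pj}
P_j=\Ot(\tau^{j-1}\omega^j),\qquad P_j-P_j^0=\Ot(\tau^{j-1}\omega^jh).
\end{equation}
Below, $\bar P_j(x)$ and $\Cov$ denote means and covariances over $Y$ with $x$ fixed.

\begin{lemma}\label{lem:P}\leavevmode
\begin{enumerate}
\item $\bar P_1=-\nabla G_\kappa g$, and $\bar P_2/\tau$ is the gradient of a quadratic term.
\item $\tau^{-1}G_\tau\Cov(P_1)$ is a quadratic term. At $x=y+\delta\xi$ we have $\Cov(P_1)=\Ot(\tau\omega^2)$ and $\Cov(P_1-P_1^0)=\Ot(\tau\omega^2h^2)$.
\item $\E P_1^0=-p$, \ $\Cov(P_1^0)=\dfrac{|p|^2\mathbf I_d+pp^\top}{N-1}$, \ and \ $\E P_3^0=\dfrac{|p|^2p}{4N(N-1)^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Since $Y_i\sim\mathcal N(0,\kappa\mathbf I_d)$, we have $\E[g(x+Y_i)Y_i]=\kappa\nabla G_\kappa g(x)$, which gives $\bar P_1$. For $N=2$ we have $P_2=0$, so let $N\ge3$. For a smooth function $f$ of the points $x+Y_1,\dots,x+Y_N$, Gaussian integration by parts reads $\E[fY_i]=\E[\nabla_if-N^{-1}\sum_j\nabla_jf]$. For smooth $g$, the relation $\sum z_i=0$ gives $\sum_i\nabla_iz_i^2=\kappa\nabla_x\sum_iz_i^2$. Therefore
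\[
\bar P_2=\Big(1-\frac2N\Big)\nabla\,\E\sum_iz_i^2=\frac{N-2}{8N(N-1)}\,\nabla\,\E\big(g(x+Y_1)-g(x+Y_2)\big)^2 .
\]
The identity extends to bounded measurable $g$ by dominated convergence. The density $\phi^{(2)}$ of $(Y_1,Y_2)$ is a kernel for $N\ge3$, which proves the claim.

2. Let $N\ge3$, let $\phi_\kappa$ be the density of $Y_1$, and put $\Gamma=\kappa^{-1}\phi^{(2)}-\kappa^{-2}\phi_\kappa\otimes\phi_\kappa$. Then
\[
\Cov(P_1)=\frac N{(N-1)^2}\int g(x+u)^2uu^\top\phi_\kappa(u)\dd u+\iint g(x+u)g(x+u')\,uu'^\top\Gamma(u,u')\dd u\dd u' .
\]
As a Schwartz function, $\Gamma$ depends smoothly on $1/N\in[0,1/3]$ and vanishes at $1/N=0$. So $\Gamma/\tau$ is a kernel. Adding a constant to $g$ does not change $P_1$, so we may apply the formula to $g-g(y)$, and also to $g$ minus its affine approximation at $y$. This gives the two bounds.

Each entry of the displayed matrix is a quadratic form $\int k_0g^2+\iint k\,g\otimes g$ that is invariant under addition of constants. This forces $k_0(u)=-\frac12\int(k(u,u')+k(u',u))\dd u'$, so the form equals $-\frac12B_k$. The first claim follows.

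For $N=2$ the bounds follow from \eqref{eq:Pj}. The last identity still holds, with $\Gamma$ a signed measure. Applying $G_\tau$ turns the resulting measure into a kernel, because $(Y_1+\delta\xi,Y_2+\delta\xi)$ is a non-degenerate Gaussian vector.

3. We have $P_1^0=-(N-1)^{-1}\sum_iY_iY_i^\top p$, and $\sum_iY_iY_i^\top$ is a Wishart matrix with $N-1$ degrees of freedom. This gives the first two formulas. By symmetry $\E P_3^0$ is parallel to $p$, so for the third we may take $d=1$. It then follows from $z_i=pY_i/(2(N-1))$ and
\[
\frac1N\E\Big(\sum_iY_i^2\Big)^2-\frac13\sum_i\E Y_i^4=\frac{N^2-1}N-\frac{(N-1)^2}N=\frac{2(N-1)}N .\qedhere
\]
\end{proof}

\subsection{Expansion of the flux}

The next proposition is the main estimate of the paper. It contains three cancellations. The quadratic part of order $\tau$ is a gradient, the remaining quadratic part is a divergence, and the cubic part of order $\tau$ vanishes.

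\begin{prop}\label{prop:flux}
There are quadratic terms $\Psi$ (scalar) and $S$ (matrix-valued) with the following property. Let $V$ be smooth and periodic, with $\|V\|_\infty\le C\log(1/\sigma)$ and $\nabla^jV=\Ot(\tau\omega^2h)$ for each $j\ge1$. Put $U=U_1+V$ and $r=e^{-U}$. Then $Kr/r=1+\Ot(\delta\omega)$ and $Kr-r=\tau\dv(rF)$, where
\begin{equation}\label{eq:flux}
F=-A\nabla V+\tau\nabla\Psi+\tau^2\dv S-c_N|p|^2p+\Ot(\tau^2\omega^3h),\qquad c_N=\frac{2N-1}{4N(N-1)^2}\asymp\tau^2 .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: an exact formula.} Let $\phi_\tau$ be the density of $\mathcal N(0,\tau\mathbf I_d)$. We have
\[
Kr(y)=\int G_\tau r(x)\,\E\phi_\tau(y-x-\tau P)\dd x ,
\]
and
\[
\phi_\tau(y-x-\tau P)=\phi_\tau(y-x)-\tau\dv_y\int_0^1P\,\phi_\tau(y-x-s\tau P)\dd s .
\]
Also $G_{2\tau}r-r=\tau\dv A\nabla r$. Set $x=y+\delta\xi$, $x'=x+\delta\xi'$, $x_s=y+\delta\sqrt{2s}\,\xi$, $P=P(x,Y)$, and
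\[
E_1=U(x_s)-U(y),\qquad E_2=U(x')-U(y)+s\delta\,\xi\cdot P,\qquad E_3=\tfrac12s^2\tau|P|^2 .
\]
Then $Kr(y)/r(y)$ is the value of $\E e^{-E_2-E_3}$ at $s=1$, and $Kr-r=\tau\dv(rF)$ with
\[
F(y)=-\int_0^1\E\big[\nabla U(x_s)e^{-E_1}+Pe^{-E_2-E_3}\big]\dd s .
\]

We check that $\{\Xi>\sigma^{-c'}\}$ is negligible in these expectations. Ratios of values of $r$ are bounded by a power of $1/\sigma$. The other exponential factor turns the density $\phi_1(\xi)$ into $\phi_1(\xi+s\delta P)$. If $\max|Y_i|\le\sigma^{-c'}/2$, then $\delta|P|\le1$ for all $x$, so this function has Gaussian tails in $\xi$. Otherwise we use $\tau|P|\le\max|Y_i|$, which bounds its integral over $\xi$ by $C(1+\max|Y_i|/\delta)^d$. Both contributions are negligible.

Now $E_1,E_2=\Ot(\delta\omega)$ and $E_3=\Ot(\tau\omega^2)$. This proves the estimate on $Kr/r$. Expanding the exponentials gives $F=T_1+T_2+T_3+T_4+\Ot(\tau^2\omega^5)$, where, with $\E$ now including the integral over $s$,
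\begin{align*}
T_1&=-\E[\nabla U(x_s)+P], & T_3&=-\E\big[\tfrac12\nabla U(x_s)E_1^2+P(\tfrac12E_2^2-E_3)\big],\\
T_2&=\E[\nabla U(x_s)E_1+PE_2], & T_4&=\E\big[\tfrac16\nabla U(x_s)E_1^3+P(\tfrac16E_2^3-E_2E_3)\big].
\end{align*}
In the rest of the proof, $\simeq$ denotes equality up to $\Ot(\tau^2\omega^3h)$. Recall that $\omega=\Ot(h)$.

\medskip
\emph{Step 2: the term $T_1$.} By the definition of $U_1$ and Lemma~\ref{lem:P}, $A\nabla U_1=\nabla G_{1-\tau}g=-G_\tau\bar P_1$. With \eqref{eq:Pj}, this gives
\begin{equation}\label{eq:T1}
T_1\simeq-A\nabla V-G_\tau\bar P_2-\frac{|p|^2p}{4N(N-1)^2}.
\end{equation}

\medskip
\emph{Step 3: the term $T_2$.} Here we may replace $P$ by $P_1+P_2$, at a cost $\Ot(\delta\tau^2\omega^4)$. Put $\tilde P_j=P_j-\bar P_j$ and $\tilde P=\tilde P_1+\tilde P_2$. Then
\[
T_2\simeq\mathcal T(U,\bar P_1+\bar P_2)+\tfrac\delta2\,\E[(\xi\cdot\tilde P)\tilde P],
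\]
where, for a smooth vector field $q$,
\[
\mathcal T(U,q)=\E\Big[\nabla U(x_s)\big(U(x_s)-U(y)\big)+q(x)\big(U(x')-U(y)\big)+\tfrac\delta2\,(\xi\cdot q(x))\,q(x)\Big].
\]

Consider first the fluctuation term. The part that is quadratic in $\tilde P_2$ is $\Ot(\delta\tau^2\omega^4)$. In the mixed part, replace $\tilde P_1,\tilde P_2$ by the centred versions of $P_1^0,P_2^0$. By \eqref{eq:Pj} and Lemma~\ref{lem:P}(2), this costs $\Ot(\delta\cdot\delta\omega\cdot\tau\omega^2\cdot h)$. The result vanishes, since $P^0_1,P_2^0$ are independent of $\xi$. Hence
\[
\tfrac\delta2\,\E[(\xi\cdot\tilde P)\tilde P]\simeq\tfrac\delta2\,\E[\Cov(P_1)(y+\delta\xi)\,\xi]=\tfrac\tau2\dv G_\tau\Cov(P_1),
\]
which is $\tau^2$ times the divergence of a quadratic term.

For fixed $U$ and $q$, the quantity $\mathcal T(U,q)$ is a smooth even function of $\delta$ which vanishes at $\delta=0$. It is also a quadratic form in $(\nabla U,q)$. The pair $(p,\bar P_1)$ and all its derivatives are $\Ot(\omega)$, while the pair $(\nabla V,\bar P_2)$ and all its derivatives are $\Ot(\tau\omega^2h)$. Taylor's formula in $\delta$, with remainder of order two, therefore gives $\mathcal T(U,\bar P_1+\bar P_2)\simeq\mathcal T(U_1,\bar P_1)$.

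The coefficient of $\delta^2$ in $\mathcal T(U_1,q)$ is
\[
\big(Hp+\tfrac12p\,\Delta U_1\big)+\big((Dq)p+q\,\Delta U_1\big)+\tfrac12\big((Dq)q+q\dv q\big).
\]
For $q=-p$ it equals $\frac12Hp=\frac14\nabla|p|^2$. Since $(\bar P_1+p)/\tau$ is a linear term, taking $q=\bar P_1$ instead adds $\tau$ times a quadratic term. The integral remainder of order four is $\delta^4$ times an average of products of two linear terms. Their kernels are translates of fixed kernels, or differences of translates, multiplied by polynomials in $(\xi,\xi')$. Their seminorms thus grow polynomially in $(\xi,\xi')$, and the average is a quadratic term. We conclude that
\[
\mathcal T(U_1,\bar P_1)-\tfrac\tau4\nabla|p|^2=\tau^2B
\]
for a quadratic term $B$. The left-hand side has the reflection property in Lemma~\ref{lem:terms}(3), so $B$ is the divergence of a quadratic term. Altogether, for a quadratic term $S$,
\begin{equation}\label{eq:T2}
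T_2\simeq\tfrac\tau4\nabla|p|^2+\tau^2\dv S .
\end{equation}

\medskip
\emph{Step 4: the terms $T_3$ and $T_4$.} Let $Z=\big(\nabla U(x_s),\,E_1/\delta,\,(U(x')-U(y))/\delta,\,P\big)$. Then $T_3=\tau\E\Pi_3(Z)$ and $T_4=\delta^3\E\Pi_4(Z)$, where $\Pi_j$ is a homogeneous polynomial of degree $j$ whose coefficients are polynomials in $(s,\xi)$. With $p$ and $H$ evaluated at $y$, Taylor's formula and Lemma~\ref{lem:P} give
\[
Z=Z^0+\delta Z^1+\tilde Z+\Ot(\tau\omega h),
\]
where
\begin{align*}
Z^0&=\big(p,\ \sqrt{2s}\,\xi\cdot p,\ (\xi+\xi')\cdot p,\ P_1^0\big)=\Ot(\omega),\\
Z^1&=\big(\sqrt{2s}\,H\xi,\ s\,\xi\cdot H\xi,\ \tfrac12(\xi+\xi')\cdot H(\xi+\xi'),\ -H\xi\big)=\Ot(\omega h),\\
\tilde Z&=\big(0,\ 0,\ 0,\ \tilde P_1-(P_1^0+p)\big).
\end{align*}
Given $(s,\xi,\xi')$, the vector $\tilde Z$ is centred and has $L^2$ norm $\Ot(\delta\omega h)$. Consequently
\[
T_3\simeq\tau\,\E\big[\Pi_3(Z^0)+\delta\,D\Pi_3(Z^0)Z^1+D\Pi_3(Z^0)\tilde Z\big],\qquad T_4\simeq\delta^3\,\E\Pi_4(Z^0).
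\]
Both $D\Pi_3(Z^0)Z^1$ and $\Pi_4(Z^0)$ are odd in $(\xi,\xi')$, so they have mean zero. In $\E[D\Pi_3(Z^0)\tilde Z]$, replace the last entry $P_1^0$ of $Z^0$ by $-p$. By Cauchy--Schwarz this costs $\Ot(\omega\cdot\delta\omega\cdot\delta\omega h)$, and the result vanishes because $\tilde Z$ is centred. Thus $T_3+T_4\simeq\tau\E\Pi_3(Z^0)$. Integrating first over $(\xi,\xi')$ and then over $s$ and $Y$,
\begin{equation}\label{eq:T3}
\tau\E\Pi_3(Z^0)=-\tau\,\E\big[s|p|^2p+P_1^0\big(|p|^2+s\,p\cdot P_1^0\big)\big]=-\frac\tau2\Cov(P_1^0)\,p=-\frac{|p|^2p}{2N(N-1)} .
\end{equation}

Adding \eqref{eq:T1}, \eqref{eq:T2} and \eqref{eq:T3} gives \eqref{eq:flux}, with $\Psi$ chosen so that $\tau\nabla\Psi=\frac\tau4\nabla|p|^2-G_\tau\bar P_2$.
\end{proof}

\subsection{Removing the quadratic part}

Let $R_{ij}=\Delta^{-1}\partial_i\partial_j$, acting on periodic functions. These operators commute with changes of scale, and by Schauder's estimate they are bounded on $C^\iota(\T^d)$ for $0<\iota<1$. In our units this gives $R_{ij}f=\Ot(\|f\|_\infty+\|\nabla f\|_\infty)$. Define
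\[
V_2=A^{-1}\Big(\tau\Psi+\tau^2\sum_{i,j}R_{ij}S_{ij}\Big),\qquad W_{ik}=\sum_j\big(R_{kj}S_{ij}-R_{ij}S_{kj}\big).
\]
By Lemma~\ref{lem:terms}, $V_2=\Ot(\tau\omega^2)$, $\nabla^jV_2=\Ot(\tau\omega^2h)$ for $j\ge1$, and $W=\Ot(\omega^2)$. The matrix $W$ is antisymmetric, so it vanishes when $d=1$.

\begin{corollary}\label{cor:flux}
Let $V_3$ satisfy the conditions on $V$ in Proposition~\ref{prop:flux}, and put $U=U_1+V_2+V_3$ and $r=e^{-U}$. Then $Kr/r\to1$ and $\tau\Delta r/r\to0$ uniformly, and $Kr-r=\tau\dv(rv)$ with
\[
v=-A\nabla V_3-c_N|p|^2p+\tau^2W\nabla U+\Ot(\tau^2\omega^3h).
\]
\end{corollary}

\begin{proof}
We have $\tau\Delta r/r=\tau(|\nabla U|^2-\Delta U)=\Ot(\tau\omega)$. By construction, $-A\nabla V_2+\tau\nabla\Psi+\tau^2\dv S=\tau^2\dv W$. Moreover $r\dv W=\dv(rW)+rW\nabla U$, and $\dv\dv(rW)=0$ by antisymmetry. The result now follows from Proposition~\ref{prop:flux}.
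\end{proof}

In the original units the identity reads $Kr-r=t\dv(r\,v/\sigma)$, with $t=\tau\sigma^2$. So the number $\bar v$ of Proposition~\ref{prop:track} is a bound on $|v|/\sigma$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

We return to the original units. Let $\Phi_m(x)=(U_1+V_2)(x/\sigma_m)$, where $U_1$ and $V_2$ are built from the parameters of iteration $m$. On a window $n/2\le m\le n$ each of $\sigma_m$, $N_m$ and $b_m$ varies by a bounded factor. Hence, if \eqref{eq:hyp} holds at iteration $n$, it holds with the same $\omega$ and $h$ for all parameter values in these ranges. From now on $\sigma$, $N$, $\tau$ and $b$ refer to iteration $n$.

\begin{lemma}\label{lem:slow}
Let $\varepsilon>0$ and $n-n_0\le n^{1-\varepsilon}$. Assume that $\|l\|_\infty\le C$ and that \eqref{eq:hyp} holds at iteration $n$; the objective may depend on $n$. Then
\[
\max_{n_0\le m\le n}\|\Phi_m-b_mG_{\gamma_m}l\|_\infty\to0,\qquad
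\sum_{m=n_0}^{n-1}\big\|\Phi_{m+1}-\Phi_m-(b_{m+1}-b_m)G_{\gamma_m}l\big\|_\infty\to0 .
\]
\end{lemma}

\begin{proof}
The difference $\mathcal E_m=\Phi_m-b_mG_{\gamma_m}l$ is $\tau$ times a sum of linear terms, quadratic terms, and images of quadratic terms under the $R_{ij}$. So $\mathcal E_m=\Ot(\tau\omega)$, which tends to zero. For fixed sample size, its derivatives with respect to $\log\sigma_m$ and $\log b_m$ satisfy the same bound, by Lemma~\ref{lem:terms}. The sample size changes at most $C(1+Nn^{-\varepsilon})$ times in the window, and each change alters $\mathcal E_m$ by $\Ot(\tau\omega)$. Therefore $\sum_m\|\mathcal E_{m+1}-\mathcal E_m\|_\infty=\Ot(\tau\omega+n^{-\varepsilon})$. Finally $\|\gamma\partial_\gamma G_\gamma l\|_\infty\le C$, so $\sum_mb_{m+1}\|G_{\gamma_{m+1}}l-G_{\gamma_m}l\|_\infty=O(n^{-\varepsilon}\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
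Choose $\varkappa$ with $\osc(l)\limsup_nb_n/\log n<\varkappa<\min\{\zeta,1-\beta-\nu\}$, and then $0<\varepsilon<1-\beta-\nu-\varkappa$. Let $n_0=n-\lfloor n^{1-\varepsilon}\rfloor$, and let $r_m$ be the probability density proportional to $e^{-\Phi_m}$.

Since $b_n=O(\log n)$, condition \eqref{eq:hyp} holds with $\omega=\sigma^\alpha$, $h=1$ and $p_0=0$. The bound $\delta\omega\le\sigma^c$ holds because $\zeta>0$ forces $\nu>0$ or $\alpha>1/3$. Corollary~\ref{cor:flux} with $V_3=0$ gives conditions (a) and (d) of Proposition~\ref{prop:track}, with
\[
\bar v=\Ot(\tau^2\sigma^{3\alpha-1})\le n^{-\zeta/2+o(1)} .
\]
By Lemma~\ref{lem:slow}, $\osc\Phi_m\le b_n\osc(l)+o(1)$, so we may take $\Lambda=n^\varkappa$. Since $(n-n_0)t_n=n^{1-\varepsilon-\beta-\nu+o(1)}$, condition (b) holds.

We turn to (c). Its first part follows from Lemma~\ref{lem:slow} and $b_n-b_{n_0}=O(1)$. For the second, the function $f=\Phi_{m+1}-\Phi_m$ is uniformly bounded, so
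\[
\chi(r_m|r_{m+1})^2=\E_{r_m}[e^f]\,\E_{r_m}[e^{-f}]-1\le C\Var_{r_m}(f).
\]
Lemma~\ref{lem:slow} then gives
\begin{equation}\label{eq:sumchi}
\sum_m\chi(r_m|r_{m+1})\le C(b_n-b_{n_0})\max_m\Var_{r_m}(G_{\gamma_m}l)^{1/2}+o(1).
\end{equation}
If $(b_n)$ is bounded, then $b_n-b_{n_0}\to0$. Suppose instead that $b_n\to\infty$, and put $l_*=\essinf l$. We have $G_\gamma l\ge l_*$, and $G_\gamma l\to l$ in $L^1$. So for each $a>0$, the Lebesgue measure of $\{G_\gamma l<l_*+a\}$ is bounded below as $\gamma\to0$, and
\begin{equation}\label{eq:conc}
r_m\{G_{\gamma_m}l>l_*+2a\}\le C_ae^{-ab_m}\to0 .
\end{equation}
The variances in \eqref{eq:sumchi} therefore tend to zero. In both cases (c) holds.

Proposition~\ref{prop:track} gives $\|\eta_n-r_n\|_{\mathrm{TV}}\to0$. Since $r_n/\mu_n\to1$ uniformly, this proves \eqref{eq:TV}.

If $b_n$ has a finite limit, then $\mu_n$ converges in $L^1$ to the stated density. As $\theta_n-\bar X_n\to0$ in probability, statement~1 follows.

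If $b_n\to\infty$, then $\E G_{\gamma_n}l(\bar X_n)\to l_*$ by \eqref{eq:conc}. Since $|\nabla G_{\gamma_n}l|\le C\sigma^{\alpha-1}$,
\[
\E\,l(X_n^1)=\E G_{\gamma_n}l(\theta_n)=\E G_{\gamma_n}l(\bar X_n)+O(\sigma^\alpha N^{-1/2})\to l_* .
\]
A strongly lower semi-continuous $l$ attains its minimum and has continuity points with values arbitrarily close to it, so $l_*=\min l$. By compactness, $l-\min l$ is bounded away from zero outside any neighbourhood of $\argmin l$. Hence $X_n^1$, and with it $\theta_n$, approaches $\argmin l$ in probability.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:proof2}

We use the cubic term in \eqref{eq:flux} to steer the algorithm. A small oscillating perturbation of the objective produces a spurious force, which we choose so as to cancel the true force and replace it with any other.

\begin{prop}\label{prop:steer}
Under the assumptions of Theorem~\ref{thm:sharp}, let $l_0\in C^\infty(\T)$ and let $\pi$ be a smooth positive probability density. There are smooth functions $l^{(n)}$, indexed by a sequence of integers $n\to\infty$, such that $l^{(n)}\to l_0$ in $\mathcal C^\alpha$, and such that the algorithm run on $l^{(n)}$ satisfies $\|\Law(\bar X_n)-\pi\|_{\mathrm{TV}}\to0$.
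\end{prop}

\begin{proof}
Fix a small $\varepsilon\in(0,1-\beta-\nu)$. On an interval $[n',2n']$, the non-decreasing sequences $\log N_m$ and $b_m$ increase by $O(1)$. Divide the interval into about $n'^{\,\varepsilon}$ windows of length $\lfloor n'^{\,1-\varepsilon}\rfloor$. On one of these, say $\{n_0,\dots,n\}$, each of $\log N_m$, $b_m$ and $\log\sigma_m$ varies by $O(n^{-\varepsilon})$. We work along such windows.

\emph{The perturbation.} Choose $M$ such that $x\mapsto\sin Mx$ is $1$-periodic and $h\coloneqq\sigma M\asymp n^{-\varepsilon}$. Put $\omega=(\sigma/c_N)^{1/3}$. Then $\omega\sigma^{-\alpha}=n^{\zeta/6+o(1)}$, where now $\zeta=4\nu-(1-3\alpha)\beta<0$. For $\varepsilon$ small and $n$ large, we therefore have
\begin{equation}\label{eq:small}
\omega\sigma^{-\alpha}\le h^2,\qquad\sigma\le h^2,\qquad\sigma\le\omega h .
\end{equation}
Define
\[
a=\tfrac43\,(b\,l_0+\log\pi)',\qquad l^{(n)}(x)=l_0(x)+\frac\omega{bh}\Big(\sin Mx+\frac{a(x)}2\sin2Mx\Big).
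\]
The function $a$ and each of its derivatives are $O(\log n)$, and $b\ge b_1$. Hence
\[
\|l^{(n)}-l_0\|_{\mathcal C^\alpha}=\Ot(\omega h^{-1}M^\alpha)=\Ot(h)\to0 .
\]
For $m$ in the window, the function $g(y)=b_ml^{(n)}(\sigma_my)$ satisfies $g'=\Ot(\omega)$ and $g''=\Ot(\omega h)$. So \eqref{eq:hyp} holds with $p_0=g'$. Writing $x=\sigma_my$ and using \eqref{eq:small}, we get $p=\omega(\cos Mx+a(x)\cos2Mx)+\Ot(\omega h)$. Since $c_{N_m}\omega^3=\sigma(1+O(h))$,
\begin{equation}\label{eq:cubic}
c_{N_m}p^3=\sigma\big(\cos Mx+a(x)\cos2Mx\big)^3+\Ot(\sigma h).
\end{equation}

\emph{The almost invariant density.} The mean of $(\cos u+a\cos2u)^3$ over a period in $u$ is $3a/4$. So we can write
\[
(\cos u+a(x)\cos2u)^3=\tfrac34a(x)+\partial_u\Theta(x,u),
\]
where $\Theta$ is a trigonometric polynomial in $u$ whose coefficients are polynomials in $a(x)$. The periodic function
\[
\Upsilon(x)=-b\,l_0(x)-\log\pi(x)-M^{-1}\Theta(x,Mx)
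\]
satisfies $\Upsilon'=-(\cos Mx+a\cos2Mx)^3+\Ot(h)$, because $M^{-1}\le h$. Put $V_3(y)=\Upsilon(\sigma_my)$. Then $\|V_3\|_\infty=O(\log n)$, $V_3'=\Ot(\sigma)$, and the higher derivatives of $V_3$ are $\Ot(\sigma h)$. Since $\sigma\asymp\tau^2\omega^3\le\tau\omega^2h$, Corollary~\ref{cor:flux} applies. We have $AV_3'=V_3'+\Ot(\sigma h)$ and $W=0$, so \eqref{eq:cubic} gives $v=\Ot(\sigma h)$.

Let $r_m$ be the probability density proportional to $e^{-\Phi_m-\Upsilon}$. We have just verified conditions (a) and (d) of Proposition~\ref{prop:track}, with $\bar v=\Ot(h)$. By Lemma~\ref{lem:slow}, uniformly in the window,
\[
\Phi_m+\Upsilon=b_mG_{\gamma_m}l^{(n)}-b\,l_0-\log\pi+o(1)=-\log\pi+o(1).
\]
So $r_m\to\pi$ uniformly, and (b) holds with a constant $\Lambda$. Condition (c) follows from Lemma~\ref{lem:slow}, since $\Upsilon$ does not depend on $m$ and $b_n-b_{n_0}\to0$. Proposition~\ref{prop:track} completes the proof.
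\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\mathrm d_w$ metrise weak convergence on $\T$, and let $(\pi_j)$ be a sequence of smooth positive densities that is dense for $\mathrm d_w$. Define
\[
\mathcal O_{i,j}=\big\{l\in\mathcal C^\alpha:\ \mathrm d_w(\Law(\theta_n),\pi_j)<1/i\ \text{ for some }n\ge i\big\}.
\]
For fixed $n$ and fixed Gaussian draws, $\theta_n$ depends continuously on the continuous function $l$, in the uniform norm. So $\mathcal O_{i,j}$ is open. It is dense by Proposition~\ref{prop:steer}, since $\E|\theta_n-\bar X_n|^2=d\gamma_n/N_n\to0$ whatever the objective. By Baire's theorem, $\bigcap_{i,j}\mathcal O_{i,j}$ is a dense $G_\delta$ set. For $l$ in this set, the accumulation points of $\{\Law(\theta_n)\}$ form a closed set which contains every $\pi_j$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{What is sharp and what is not}

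Theorems~\ref{thm:main} and~\ref{thm:sharp} identify the critical exponent of the sample size among admissible schedules. They do not decide the boundary case $\zeta=0$, and we do not claim that the constant in the condition on $b_n/\log n$ is optimal. Theorem~\ref{thm:sharp} concerns generic objectives. Structured ones, such as piecewise constant empirical risks, may need fewer samples. The results are asymptotic: the threshold does not depend on $d$, but the constants do, and logarithmic cooling is slow here as it is for any annealing method.

\subsection{Other implementations}

The temperature comes from the fluctuation of $\bar X_n$ around $\theta_n$. Antithetic sampling removes this fluctuation and quasi-Monte Carlo reduces it, so variance reduction may well weaken the ability of the algorithm to leave a local minimum. Our theorems do not cover these variants, nor the data-dependent choice of $\lambda_n$ in the experiments of \citet{ACFG24}. Noisy evaluations, non-Gaussian families and unbounded domains also remain to be treated.

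\appendix
\section{Notation}\label{sec:notation}

\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $a_+=\max\{a,0\}$, and $\osc f=\sup f-\inf f$.
\item $C$ is a finite constant that may change from line to line, and $a\asymp a'$ means $C^{-1}a'\le a\le Ca'$. The symbol $\Ot$ is defined in Section~\ref{sec:flux}.
\item $Dq$ is the Jacobian matrix of $q$. For a matrix field, $(\dv S)_i=\sum_j\partial_jS_{ij}$.
\item As in \citet{ACFG24}, $l$ is strongly lower semi-continuous if it is lower semi-continuous and every $x$ is a limit of continuity points $x_k$ with $l(x_k)\to l(x)$. Continuous functions have this property.
\end{itemize}

\end{document}
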